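\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\all}{\mathrm{all}}

\title{\LARGE\textbf{Limits of Event-Triggered Consensus Control under Agentwise LQ Performance Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines whether the LQ guarantee of event-triggered consensus control can be given to each agent separately.
Nishida and Okano keep the total LQ cost within any factor $\rho>1$ of the cost under all-time communication.
Retaining their controller and predictor, we impose the same bound on each agent's share of the cost.
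Transmitting at every second step meets this constraint with $\rho=1$, and we show that, in the worst case, no fixed $\rho$ allows substantially less.
For single integrators, we construct bounded-degree networks and an open set of initial states on which at least half of the agents must each transmit at least $T/2-\sqrt{\rho}/3$ times in the first $T$ steps, where $T$ is proportional to the network size.
The bound covers every schedule, even one chosen with full knowledge of the initial state.
For general linear agents satisfying a nondegeneracy condition, the constraint forces an essentially synchronous schedule on the same networks, for almost all initial states in an explicit subspace.
Finally, for single integrators with an arbitrarily redesigned controller, the best factor attainable on all graphs with communication period $\tau\ge2$ is exactly $\tau/2$.
\end{abstract}

\section{Introduction}

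Event-triggered control lets the agents of a network reach consensus while transmitting only occasionally \cite{nowzari}.
Its effect on the transient response is usually measured by a quadratic cost summed over the network.
For general linear agents, Nishida and Okano \cite{nishida} recently gave an asynchronous triggering rule that keeps such a cost within any prescribed factor $\rho>1$ of its value under all-time communication.
They split the stage cost into local indices and let each agent compare its prediction error with its own index.

Although this rule is built from local indices, its guarantee concerns only their sum.
An agent whose share of the baseline cost is small may therefore pay for the transmissions saved by others.
This raises the question of whether a better analysis, or a better rule, can extend the guarantee to every agent.
The closest limitations known to us concern aggregate criteria.
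Time-triggered consensus outperforms a level-triggered scheme for sufficiently many noisy integrators \cite{meister}, and event triggering cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control in the setting of \cite{antunes}.
Limitations of local feedback in large networks are studied in \cite{bamieh,tegling}, where communication is not scheduled.
To our knowledge, the communication needed for a relative guarantee to each agent has not been determined.

In this paper, we study this agentwise constraint and obtain three results.
First, we construct networks on which the constraint forces at least half of the agents to follow essentially one common schedule.
This holds for nondegenerate linear agents, for almost all initial states in a subspace, and over a horizon proportional to the network size.
As a consequence, the rule of \cite{nishida} gives no finite agentwise factor there, whatever its triggering parameters.
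Second, for single integrators on these networks, we prove that the worst-case number of transmissions per agent over such a horizon $T$ is $T/2-O(\sqrt\rho)$.
The rate $1/2$ is attained with $\rho=1$, whereas the constraint on the total cost admits a rate that tends to zero with the gain.
Third, for single integrators under periodic communication, we determine the exact worst-case agentwise factor when the controller is also free.

The proofs borrow three known ideas.
Laplacian eigenvectors that vanish at a node describe what the node cannot observe \cite{parlangeli}.
Prescribing a signal by a combination of decaying modes underlies the M\"untz--Sz\'asz theorem \cite{rudin} and the moment method for parabolic control \cite{fattorini}.
Comparing initial states that an agent cannot distinguish is standard in distributed computing \cite{lynch}.

Section~\ref{sec:problem} states the agentwise constraint, and Section~\ref{sec:prelim} collects facts on synchronous communication.
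Section~\ref{sec:main} proves the first two results, and Section~\ref{sec:redesign} proves the third.
An example is discussed in Section~\ref{sec:numerical}, and closing remarks follow in Section~\ref{sec:conclusion}.

\paragraph*{Notation}
Intervals of times consist of integers.
For a matrix polynomial $\Phi(\lambda)=\sum_l\lambda^lC_l$, we write $\Phi(L)\coloneqq\sum_lL^l\otimes C_l$.
The $\ell_2$ norm of a sequence $y$ is $\|y\|$, and $0^0\coloneqq1$.

\section{Problem Formulation}
\label{sec:problem}

We adopt the model of \cite{nishida}.
There are $N$ agents
\begin{equation*}
  x_i[k+1]=Ax_i[k]+Bu_i[k],\quad x_i[k]\in\R^n,\ u_i[k]\in\R^m,
\end{equation*}
on a connected undirected graph with weights $a_{ij}$ and Laplacian $L$.
A \emph{schedule} assigns to each agent a set of transmission times containing $0$.
At such a time, agent $i$ broadcasts its state and then its input, and the copies held by itself and its neighbors are reset to $\hat x_i[k]=x_i[k]$ and $\hat u_i[k]=u_i[k]$.
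At all other times,
\begin{equation}\label{eq:predictor}
\begin{aligned}
  \hat x_i[k]&=A\hat x_i[k-1]+B\hat u_i[k-1],\\
  \hat u_i[k]&=\hat u_i[k-1].
\end{aligned}
\end{equation}
The controller is
\begin{equation}\label{eq:controller}
  u_i[k]=-K\sum_ja_{ij}(\hat x_i[k]-\hat x_j[k]).
\end{equation}
The \emph{baseline} is the schedule in which all agents transmit at all times.
We assume that $A-\lambda BK$ is Schur stable for every nonzero eigenvalue $\lambda$ of $L$, so that the baseline reaches consensus.
The gain used in \cite{nishida} is
\begin{equation}\label{eq:gain}
  K=c(R+B^\top PB)^{-1}B^\top PA,
\end{equation}
where $c>0$, $R$ is the input weight below, and $P\succ0$ solves a Riccati equation.
By \emph{single integrators} we mean $n=m=1$, $A=B=1$, and $K=\kappa>0$.

For $Q,R\succ0$, the stage cost of agent $i$ is
\begin{align*}
  \phi_i[k]&\coloneqq\frac12\sum_ja_{ij}(x_i[k]-x_j[k])^\top Q(x_i[k]-x_j[k])\\
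  &\quad+u_i^\top[k]Ru_i[k].
\end{align*}
Let $J_i\coloneqq\sum_{k\ge0}\phi_i[k]$ and $J\coloneqq\sum_iJ_i$, and let $J_i^{\all}$ and $J^{\all}$ be the baseline values.
Then $J$ is the LQ cost of \cite{nishida}, where $J\le\rho J^{\all}$ is guaranteed.
We study the \emph{agentwise constraint}
\begin{equation}\label{eq:agentwise}
  J_i(x[0])\le\rho J_i^{\all}(x[0]),\quad\forall i,\ \forall x[0]\in\R^{Nn}.
\end{equation}

A \emph{mechanism} is any map from initial states to schedules.
It is \emph{distributed} if the decision of agent $i$ at time $k$ is a function of its own states up to time $k$ and of the messages it received before time $k$.
This function may depend on $i$, $k$, and the whole graph.

\begin{remark}
The mechanism of \cite{nishida} is distributed.
Agent $i$ transmits at time $k\ge1$ if and only if
\begin{equation}\label{eq:rule}
  \bar e_i^\top[k]\Omega_i\bar e_i[k]>\sigma\hat\phi_i[k-1],
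\end{equation}
where $\Omega_i\succ0$ and $\sigma>0$ are parameters, $\hat\phi_i$ is $\phi_i$ with $\hat x$ in place of $x$, and $\bar e_i[k]\coloneqq A\hat x_i[k-1]+B\hat u_i[k-1]-x_i[k]$.
\end{remark}

\section{Prediction Errors and Synchronous Communication}
\label{sec:prelim}

This section describes how a schedule acts on the closed loop.
Let $t$ be the last transmission time of agent $i$ in $[0,k]$.
By \eqref{eq:predictor}, the error $e_i\coloneqq\hat x_i-x_i$ is
\begin{equation}\label{eq:error}
  e_i[k]=\sum_{l=t}^{k-1}A^{k-1-l}B(u_i[t]-u_i[l]).
\end{equation}
We call $k$ a \emph{stale time} of agent $i$ if $k-t\ge2$.

\begin{lemma}\label{lem:stale}
The states and inputs depend on the schedule only through the stale times.
In particular, transmitting at every second step satisfies \eqref{eq:agentwise} with $\rho=1$.
\end{lemma}

\begin{proof}
If $k$ is not stale, then \eqref{eq:error} vanishes.
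If $k$ is stale, then $t+1$ is the last time before $k$ that is not stale, so the stale times determine $t$.
Neither the baseline nor the schedule of period two has a stale time.
\end{proof}

A schedule is \emph{synchronous} if all agents have the same transmission times.
Define
\begin{equation*}
  S_s\coloneqq\sum_{l=0}^{s-1}A^l,\quad
  H_s\coloneqq\sum_{l=1}^{s-1}A^{s-1-l}BKS_l.
\end{equation*}

\begin{lemma}\label{lem:sync}
Under a synchronous schedule, $x[k]=\Phi_k(L)x[0]$ and $\hat x[k]=\hat\Phi_k(L)x[0]$ for matrix polynomials of degree at most $k$, with $\Phi_k(0)=A^k$.
If $t$ is the last transmission time in $[0,k]$ and $s=k-t$, then
\begin{equation}\label{eq:Delta}
  \Delta_k\coloneqq\hat\Phi_k-\Phi_k=-\lambda H_s(I-A+\lambda BK)\Phi_t.
\end{equation}
For single integrators, with $\mu=\kappa\lambda$,
\begin{equation}\label{eq:scalar}
  \hat\Phi_k=(1-s\mu)\Phi_t,\quad
  \Phi_k=\Bigl(1-s\mu+\tbinom s2\mu^2\Bigr)\Phi_t,
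\end{equation}
and the second identity also holds when $k$ is the transmission time following $t$.
\end{lemma}

\begin{proof}
Equations \eqref{eq:predictor} and \eqref{eq:controller} give $\Phi_0=I$ and
\begin{equation*}
  \hat\Phi_{t+s}=(A^s-\lambda S_sBK)\Phi_t,\quad
  \Phi_{k+1}=A\Phi_k-\lambda BK\hat\Phi_k.
\end{equation*}
The first claim and \eqref{eq:scalar} follow by induction.
Since $I-A^l=S_l(I-A)$, we have $\hat\Phi_t-\hat\Phi_{t+l}=S_l(I-A+\lambda BK)\Phi_t$ for $l\le s$.
Substituting this into \eqref{eq:error} yields \eqref{eq:Delta}.
\end{proof}

For later comparison, we record that a small gain, as produced by fast sampling, makes the constraint on the total cost inexpensive.

\begin{corollary}\label{cor:global}
For single integrators, the synchronous schedule of period $\tau$ satisfies $J\le(1-\delta/2)^{-2}J^{\all}$ whenever $\tau\kappa\lambda_{\max}(L)\le\delta\le1$.
\end{corollary}

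\begin{proof}
Both costs decouple over an orthonormal eigenbasis of $L$ and vanish for $\lambda=0$.
Take a unit eigenvector with eigenvalue $\lambda>0$, and put $w=Q\lambda+R\mu^2$.
Its baseline cost is $w/(2\mu-\mu^2)\ge w/(2\mu)$.
For $s\le\tau$, both factors in \eqref{eq:scalar} lie in $[0,1]$.
One period multiplies the state by a number $\chi$ with $1-\delta\le\chi\le1-\tau\mu(1-\delta/2)$.
Hence the cost is at most $\tau w/(1-\chi^2)\le(1-\delta/2)^{-2}w/(2\mu)$.
\end{proof}

\section{Event-Triggered Consensus under Agentwise LQ Performance Constraints}
\label{sec:main}

We now construct networks on which \eqref{eq:agentwise} leaves almost no freedom in the schedule.

Fix integers $M\ge1$ and $p\ge3$.
The graph $\graph_{M,p}$ has \emph{ring agents} $(g,j)$, \emph{hubs} $h_j$, and one \emph{leaf} for each hub.
Here $g\in\{0,\dots,M\}$, and the \emph{position} $j$ is taken modulo $2p+1$.
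The edges are as follows.
\begin{itemize}
\item Agents $(g,j)$ and $(g,j+1)$ are joined with weight $1$.
\item Hub $h_j$ is joined to $(0,j)$, $(0,j+1)$, and its leaf with weight $1$.
\item Hub $h_j$ is joined to $(1,j),\dots,(M,j)$ with weight $2$.
\end{itemize}
Thus $N=(M+3)(2p+1)$, and the ring agents form a fraction $(M+1)/(M+3)\ge1/2$ of the network.
The largest weighted degree is $2M+3$, so $\lambda_{\max}(L)\le2(2M+3)$.

Let $\mathcal V\subset\R^N$ consist of the vectors $\xi$ that vanish on all hubs and leaves and satisfy
\begin{equation}\label{eq:balance}
  \xi_{0,j}+\xi_{0,j+1}+2\sum_{g=1}^M\xi_{g,j}=0,\quad\forall j.
\end{equation}
The values on rings $0,\dots,M-1$ are free coordinates of $\mathcal V$, and \eqref{eq:balance} determines ring $M$.
We put $\mathcal U\coloneqq\mathcal V\otimes\R^n$ and
\begin{equation*}
  \theta_\nu\coloneqq\frac{2\pi\nu}{2p+1},\quad
  \lambda_\nu\coloneqq4-2\cos\theta_\nu,\quad\nu=1,\dots,p.
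\end{equation*}
The $\lambda_\nu$ are distinct and lie in $[2,6]$.

\begin{lemma}\label{lem:V}
The space $\mathcal V$ is invariant under $L$, and on it
\begin{equation}\label{eq:ring}
  (L\xi)_{g,j}=4\xi_{g,j}-\xi_{g,j-1}-\xi_{g,j+1}.
\end{equation}
Moreover, let $\mathcal I$ be a nonempty proper subset of the ring agents adjacent to a hub $h$.
For every $\nu$, there is $\xi\in\mathcal V$ with $L\xi=\lambda_\nu\xi$ and $\sum_{i\in\mathcal I}a_{hi}\xi_i\ne0$.
\end{lemma}

\begin{proof}
For $\xi\in\mathcal V$, the vector $L\xi$ vanishes on the leaves, and it vanishes on the hubs by \eqref{eq:balance}.
Each ring agent is joined to hubs with total weight $2$, which gives \eqref{eq:ring}.
The map \eqref{eq:ring} is the same on every ring and commutes with the shift in $j$, so it preserves \eqref{eq:balance}.

For the second claim, prescribe values on the ring neighbors of $h$ whose weighted sum is zero and whose weighted sum over $\mathcal I$ is not.
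A real sinusoid of frequency $\theta_\nu\in(0,\pi)$ can take any values at two consecutive positions.
We may therefore match the prescribed values on rings $0,\dots,M-1$ by such sinusoids.
By \eqref{eq:balance}, ring $M$ is then a sinusoid of the same frequency and has the prescribed value.
\end{proof}

By Lemmas~\ref{lem:sync} and~\ref{lem:V}, a synchronous run from $\mathcal U$ keeps $x[k]$ and $\hat x[k]$ in $\mathcal U$.
In particular, every leaf has zero baseline cost on $\mathcal U$, and \eqref{eq:agentwise} requires its actual cost to vanish too.

\subsection{Loss of Asynchrony}

For a horizon $T$, we use the nondegeneracy condition
\begin{equation}\label{eq:nondeg}
  \det A\ne0,\quad BKH_s\ne0\quad(2\le s\le T).
\end{equation}
It holds for single integrators, where $BKH_s=\binom s2\kappa^2$.
It also holds for generic $(A,B,K)$, because $BKH_s$ is polynomial in the entries and equals $\binom s2(BK)^2$ when $A=I$.

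\begin{theorem}\label{th:sync}
Consider $\graph_{M,p}$, let $2\le T<p$, and suppose that \eqref{eq:nondeg} holds.
There is a finite union $\mathcal Z$ of proper subspaces of $\mathcal U$ with the following property.
If $x[0]\in\mathcal U\setminus\mathcal Z$ and a schedule gives every leaf zero stage cost on $[0,T+1]$, then all ring agents have the same stale times in $[0,T]$.
Moreover, the states and inputs on $[0,T]$ are those of the synchronous schedule that copies any one ring agent.
\end{theorem}

\begin{proof}
We first define $\mathcal Z$.
Take a synchronous schedule, one of its stale times $k\le T$, and $h$ and $\mathcal I$ as in Lemma~\ref{lem:V}.
Consider the linear map
\begin{equation}\label{eq:functional}
  \mathcal U\ni x\mapsto\sum_{i\in\mathcal I}a_{hi}BK\bigl(\Delta_k(L)x\bigr)_i.
\end{equation}
In \eqref{eq:Delta}, the determinant of $I-A+\lambda BK$ is not identically zero because the baseline is stable.
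Neither is that of $\Phi_t$, because $\Phi_t(0)=A^t$.
Since $BKH_s\ne0$, the polynomial $BK\Delta_k$ is nonzero.
Its degree is less than $p$, so $BK\Delta_k(\lambda_\nu)v\ne0$ for some $\nu$ and $v\in\R^n$.
With $\xi$ from Lemma~\ref{lem:V}, the map \eqref{eq:functional} is nonzero at $\xi\otimes v$.
There are finitely many such maps, and we let $\mathcal Z$ be the union of their kernels.

Now take $x[0]$ and a schedule as in the statement.
On $[0,T+1]$, each leaf applies zero input and agrees with its hub, so both have zero state.
Consequently,
\begin{equation}\label{eq:hub}
  Bu_h[k]=0\quad\text{for every hub $h$ and every $k\le T$}.
\end{equation}
By \eqref{eq:error}, hubs and leaves have zero error on $[0,T]$, as they do in any synchronous run from $\mathcal U$.
Suppose that the ring agents have the same stale times in $[0,k]$, where $k\le T$.
Their errors are then the same functions of past inputs as in the synchronous run that copies any one of them.
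By induction on time, the two runs have the same inputs on $[0,k]$ and the same states on $[0,k+1]$.
It therefore remains to prove the claim on stale times.

Suppose that it first fails at time $k\le T$.
The set $\mathcal I'$ of ring agents for which $k$ is stale is then nonempty and proper.
Its members have the same last transmission time, since the earlier stale times determine it.
Consider the synchronous run that copies one member of $\mathcal I'$.
It has the same inputs as the actual run before time $k$ and the same state $x[k]\in\mathcal U$.
Hence \eqref{eq:error} gives $e_i[k]=(\Delta_k(L)x[0])_i$ for $i\in\mathcal I'$, while $e_i[k]=0$ for the other ring agents.

The neighborhoods of the hubs cover the ring agents, and consecutive neighborhoods overlap.
Thus some hub $h$ has ring neighbors both inside and outside $\mathcal I'$.
Let $\mathcal I$ consist of those inside.
By \eqref{eq:controller}, \eqref{eq:balance}, and \eqref{eq:hub},
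\begin{equation*}
  0=Bu_h[k]=\sum_{i\in\mathcal I}a_{hi}BK\bigl(\Delta_k(L)x[0]\bigr)_i.
\end{equation*}
This contradicts $x[0]\notin\mathcal Z$.
\end{proof}

Distant agents cannot agree on a state-dependent schedule before information has passed between them.
The next corollary shows that a distributed mechanism must therefore act on $\mathcal U$ as a time-triggered one.

\begin{corollary}\label{cor:time}
In the setting of Theorem~\ref{th:sync}, let $p\ge4T+2$.
If a distributed mechanism satisfies \eqref{eq:agentwise} for some finite $\rho$, then the stale times of the ring agents in $[0,T]$ form one fixed set for almost every $x[0]\in\mathcal U$.
\end{corollary}

\begin{proof}
By induction on $k$, the decision of agent $i$ at time $k$ and the vectors $x_i[k]$ and $\hat x_i[k]$ depend only on initial states within $2k$ edges of $i$, and $u_i[k]$ depends only on those within $2k+1$ edges.
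An edge changes the position by at most one.
Split the free coordinates of $\mathcal U$ into those at positions $-2T,\dots,2T+1$, denoted by $\eta$, and the rest, denoted by $\eta'$.
The stale times of $(0,0)$ in $[0,T]$ are a function $f(\eta)$.
Since $p\ge4T+2$, those of $(0,p)$ are a function $f'(\eta')$.
Theorem~\ref{th:sync} gives $f(\eta)=f'(\eta')$ outside $\mathcal Z$.
Fixing an $\eta'$ for which the section of $\mathcal Z$ has measure zero shows that $f$ is constant almost everywhere.
\end{proof}

For the rule \eqref{eq:rule}, a network of $44$ agents already suffices to exclude every finite factor.

\begin{corollary}\label{cor:rule}
Consider $\graph_{M,p}$ with $p\ge5$ and the gain \eqref{eq:gain}.
Suppose that $\det A\ne0$ and $(BK)^2\ne0$.
For all $\Omega_i\succ0$ and $\sigma>0$, there are an initial state and a leaf $i$ such that $J_i^{\all}=0<J_i$ under \eqref{eq:rule}.
\end{corollary}

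\begin{proof}
Condition \eqref{eq:nondeg} holds with $T=2$.
Under \eqref{eq:rule}, no agent transmits at time $1$, so $\hat x[1]=x[1]$ and $\bar e_i[2]=B(u_i[0]-u_i[1])$.
The matrix
\begin{equation*}
  KA^{-1}B=c(R+B^\top PB)^{-1}B^\top PB
\end{equation*}
has a positive eigenvalue, and hence so does $A^{-1}BK$.
Thus $Av=\lambda^*BKv$ for some real $\lambda^*$ and real $v\ne0$.

For real $\lambda$, put $\xi^\lambda_0=1$, $\xi^\lambda_{\pm1}=2-\lambda/2$, and $\xi^\lambda_{\pm2}=(4-\lambda)\xi^\lambda_1-1$.
Then $4\xi^\lambda_j-\xi^\lambda_{j-1}-\xi^\lambda_{j+1}=\lambda\xi^\lambda_j$ for $|j|\le1$.
Choose $x[0]\in\mathcal U$ with
\begin{equation*}
  x_{0,j}[0]=\xi_j^{\lambda^*}v,\quad x_{0,5+j}[0]=\xi_j^0v\quad(|j|\le2).
\end{equation*}
Agent $(0,0)$ and its neighbors have zero state at time $1$.
This agent therefore has $\hat\phi[1]=0$ and $\bar e[2]=-Av\ne0$.
Agent $(0,5)$ has $u[0]=u[1]=0$, and so $\bar e[2]=0$.
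It also has $\hat\phi[1]>0$, since its state $Av$ differs from that of its hubs.
At $k=2$, the inequality \eqref{eq:rule} thus holds for the first agent and is strictly reversed for the second.
Both strict inequalities survive a small perturbation of $x[0]$ into $\mathcal U\setminus\mathcal Z$.
By Theorem~\ref{th:sync}, some leaf then has positive cost.
\end{proof}

\subsection{Lower Bound on the Number of Transmissions}

Theorem~\ref{th:sync} leaves open the use of a sparse synchronous schedule.
To exclude it, we need an initial state whose baseline response at one agent is prescribed for a long time and is small afterwards.
The following lemma is a quantitative form of the classical Blaschke product argument \cite{rudin}.

\begin{lemma}\label{lem:interp}
Let $z_1,\dots,z_d$ be distinct real numbers with $|z_\nu|\le1-\delta$, where $\delta>0$, and suppose that
$\varepsilon\coloneqq2^{D+1}e^{-\delta d/3}<1$.
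For all real $g_0,\dots,g_D$, there are real $\gamma_\nu$ such that $y[k]\coloneqq\sum_\nu\gamma_\nu z_\nu^k$ satisfies
\begin{equation*}
  y[k]=g_k\quad(0\le k\le D),\qquad
  \|y\|^2\le\frac{\|g\|^2}{1-\varepsilon^2}.
\end{equation*}
\end{lemma}

\begin{proof}
Identify real $\ell_2$ sequences with their power series in the Hardy space $H^2$ of the unit disk.
Let $\Pi$ be the orthogonal projection onto the span of the sequences $(z_\nu^k)_{k\ge0}$.
The orthogonal complement of this span consists of the functions vanishing at every $z_\nu$.
These are the functions $bf$ with $f\in H^2$, where
\begin{equation*}
  b(\zeta)=\prod_\nu\frac{\zeta-z_\nu}{1-z_\nu\zeta}=\sum_kb_k\zeta^k,
\end{equation*}
and $\|bf\|=\|f\|$.
On $|\zeta|=1/2$, each factor has modulus at most $(1+2|z_\nu|)/(2+|z_\nu|)\le1-\delta/3$.
Cauchy's estimate gives $\sum_{k\le D}|b_k|\le\varepsilon$.

If $g$ is a polynomial of degree at most $D$, then $\langle g,bf\rangle$ involves only $b_0,\dots,b_D$.
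Hence $|\langle g,bf\rangle|\le\varepsilon\|g\|\|f\|$, that is, $\|g-\Pi g\|\le\varepsilon\|g\|$.
The compression $G$ of $\Pi$ to such polynomials thus satisfies $G\succeq(1-\varepsilon^2)I$.
The sequence $y=\Pi G^{-1}g$ begins with $g$, and $\|y\|^2=\langle g,G^{-1}g\rangle$.
\end{proof}

We can now state the main result.
It makes no assumption on how the schedule is generated.

\begin{theorem}\label{th:main}
Consider single integrators on $\graph_{M,p}$ with $0<\kappa<1/(2M+3)$.
Let $\rho\ge1$, and let $T$ be an integer with $1\le T\le\kappa p/10$.
There is a nonempty open set $\mathcal O\subset\R^N$ with the following property.
If $x[0]\in\mathcal O$ and a schedule satisfies $J_i(x[0])\le\rho J_i^{\all}(x[0])$ for all $i$, then every ring agent transmits at least
\begin{equation}\label{eq:bound}
  \frac T2-\frac{\sqrt\rho}{3}
\end{equation}
times in $[0,T-1]$.
If $\rho\le5$, then no ring agent skips two consecutive steps in this interval.
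\end{theorem}

\begin{proof}
\emph{Step 1: an initial state.}
The numbers $z_\nu=1-\kappa\lambda_\nu$ satisfy $|z_\nu|\le1-2\kappa$, because $\kappa<1/5$.
Apply Lemma~\ref{lem:interp} with $d=p$, $\delta=2\kappa$, $D=8T-1$, and $g_k=(-1)^k$.
Here $\varepsilon\le(256e^{-20/3})^T\le1/2$, so $\|y\|^2\le32T/3$.
The powers $(1-\kappa\lambda)^k$ with $k\le D$ span the polynomials of degree at most $D$.
Therefore
\begin{equation}\label{eq:evaluate}
  \sum_\nu\gamma_\nu f(\lambda_\nu)=f(2/\kappa)\quad\text{if }\deg f\le D.
\end{equation}
Choose $x^\circ\in\mathcal V$ with $x^\circ_{0,j}=\sum_\nu\gamma_\nu\cos(j\theta_\nu)$, and let $o\coloneqq(0,0)$.
By \eqref{eq:ring}, a synchronous run from $x^\circ$ satisfies
\begin{equation}\label{eq:signals}
\begin{aligned}
  x_o[k]&=\textstyle\sum_\nu\gamma_\nu\Phi_k(\lambda_\nu),\\
  x_o[k]-x_{0,\pm1}[k]&=\textstyle\sum_\nu\gamma_\nu(\lambda_\nu/2-1)\Phi_k(\lambda_\nu),\\
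  u_o[k]&=-\textstyle\sum_\nu\gamma_\nu\kappa\lambda_\nu\hat\Phi_k(\lambda_\nu).
\end{aligned}
\end{equation}
The two hubs adjacent to $o$ have zero state, so
\begin{equation*}
  \phi_o=Qx_o^2+Q(x_o-x_{0,1})^2+Ru_o^2.
\end{equation*}

\emph{Step 2: the baseline cost.}
For the baseline, the three signals in \eqref{eq:signals} are
\begin{equation*}
  y[k],\quad\Bigl(\frac1{2\kappa}-1\Bigr)y[k]-\frac{y[k+1]}{2\kappa},\quad y[k+1]-y[k].
\end{equation*}
With $W\coloneqq Q+Q(1/\kappa-1)^2+4R$, the triangle inequality gives
\begin{equation}\label{eq:baseline}
  0<J_o^{\all}(x^\circ)\le W\|y\|^2\le\tfrac{32}3WT.
\end{equation}

\emph{Step 3: synchronous schedules.}
Consider a synchronous schedule with $E$ stale times in $[0,T-1]$, and let $T\le k\le D-1$.
By \eqref{eq:evaluate}, the signals in \eqref{eq:signals} are
\begin{equation*}
  \Phi_k(2/\kappa),\quad(1/\kappa-1)\Phi_k(2/\kappa),\quad-2\hat\Phi_k(2/\kappa).
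\end{equation*}
Let $0=t_1<\dots<t_r\le k$ be the transmission times up to $k$.
Put $s_l=t_{l+1}-t_l$ for $l<r$ and $s_r=k-t_r$.
By \eqref{eq:scalar} with $\mu=2$,
\begin{equation}\label{eq:product}
  \Phi_k(2/\kappa)=\prod_{l=1}^r\bigl(2(s_l-1)^2-1\bigr),
\end{equation}
and $\hat\Phi_k(2/\kappa)$ is the same product with its last factor replaced by $1-2s_r$.
The interval $[t_l,t_l+s_l-1]$ contains $E_l=\max\{s_l-2,0\}$ stale times, and $\sum_lE_l\ge E$.
Both $|2(s_l-1)^2-1|$ and $|1-2s_l|$ are at least $1+2E_l$.
Both products therefore have modulus at least $1+2E$, and $\phi_o[k]\ge W(1+2E)^2$.
There are $7T-1\ge6T$ such times $k$, so \eqref{eq:baseline} yields
\begin{equation}\label{eq:ratio}
  \sum_{k=0}^{D-1}\phi_o[k]\ge\frac9{16}(1+2E)^2J_o^{\all}(x^\circ).
\end{equation}
Let $E^*\coloneqq\frac23\sqrt\rho-\frac12$.
If $E>E^*$, the left side of \eqref{eq:ratio} strictly exceeds $\rho J_o^{\all}(x^\circ)$.

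\emph{Step 4: arbitrary schedules.}
There are finitely many schedules on $[0,D]$.
For each of them the stage costs on $[0,D]$ are continuous in $x[0]$, as are the costs $J_i^{\all}$.
Take $\mathcal Z$ from Theorem~\ref{th:sync} with horizon $D-1<p$.
Choose $x^\bullet\in\mathcal V\setminus\mathcal Z$ so close to $x^\circ$ that all the strict inequalities from Step~3 hold at $x^\bullet$.

Consider any schedule in which some ring agent has more than $E^*$ stale times in $[0,T-1]$.
We claim that some agent $i$ satisfies
\begin{equation}\label{eq:violate}
  \sum_{k=0}^D\phi_i[k]>\rho J_i^{\all}
\end{equation}
at $x^\bullet$.
If some leaf has a positive stage cost on $[0,D]$, it satisfies \eqref{eq:violate}, since its baseline cost is zero.
Otherwise, by Theorem~\ref{th:sync}, the run agrees on $[0,D-1]$ with a synchronous run having $E>E^*$, and $o$ satisfies \eqref{eq:violate}.
These finitely many strict inequalities persist on an open neighborhood $\mathcal O$ of $x^\bullet$ in $\R^N$.

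On $\mathcal O$, a schedule satisfying the constraint thus gives each ring agent at most $E^*$ stale times in $[0,T-1]$.
Every other time is a transmission time or immediately follows one.
The agent therefore transmits at least $(T-E^*)/2$ times, which implies \eqref{eq:bound}.
Finally, $\rho\le5$ gives $E^*<1$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:stale}, $\lceil T/2\rceil$ transmissions per agent suffice on every graph.
Hence \eqref{eq:bound} is tight up to an additive term that does not depend on $T$, $N$, $\kappa$, $Q$, or $R$.
The fraction of ring agents tends to one as $M$ grows, so the rate $1/2$ is also the worst case, over graphs and gains, for the average over all agents.
\end{remark}

\section{Controller Redesign}
\label{sec:redesign}

The amplification in \eqref{eq:product} comes from the particular predictor \eqref{eq:predictor}.
We next ask what periodic communication can achieve when the predictor and the controller are free.

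In a \emph{$\tau$-periodic scheme}, neighbors exchange arbitrary messages twice at each multiple of $\tau$ and are silent in between.
The two exchanges correspond to the state and the input sent in Section~\ref{sec:problem}.
The input of each agent is any deterministic function of its information.
In particular, $u_i[k]$ depends only on the initial states within $2(\lfloor k/\tau\rfloor+1)$ edges of $i$.
The baseline is unchanged.

\begin{theorem}\label{th:redesign}
Consider single integrators, and let $\tau\ge2$.
\begin{enumerate}
\item On every graph with a stable baseline, some $\tau$-periodic scheme satisfies \eqref{eq:agentwise} with $\rho=\tau/2$.
\item If $0<\kappa<1/2$ and $\rho<\tau/2$, then on every sufficiently long cycle with unit weights, no $\tau$-periodic scheme satisfies \eqref{eq:agentwise}.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We replay the baseline trajectory $x^{\all}$ slowly.
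Suppose that $x[l\tau]=x^{\all}[2l]$.
The agents exchange their states, apply the baseline inputs, and exchange these inputs.
Agent $i$ then knows $x_j^{\all}[2l+1]$ for all its neighbors and can compute $x_i^{\all}[2l+2]$.
Among the next $\tau$ states, let the first $\lfloor\tau/2\rfloor$ equal $x^{\all}[2l+1]$ and the last $\lfloor\tau/2\rfloor$ equal $x^{\all}[2l+2]$.
If $\tau$ is odd, let the remaining state be their midpoint.
By convexity, the disagreement part of $J_i$ is at most $\tau/2$ times its baseline value.
Each baseline input is applied once or in two halves, so the input part does not increase.

2) Suppose that schemes with factor $\rho$ exist for arbitrarily large $N$.
Fix an even $D\ge2$, and put $T=\tau D/2$.
The stage costs of agent $i$ on $[0,T-1]$ depend only on the initial states within $D+1$ edges of $i$.

Let $\vartheta_\nu$ be the multiples of $2\pi/N$ in $[\pi/3,2\pi/3]$.
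There are at least $N/6-1$ of them, and $z_\nu=1-\kappa(2-2\cos\vartheta_\nu)$ satisfies $|z_\nu|\le1-\kappa$.
For large $N$, Lemma~\ref{lem:interp} applies with $g_k=1$, and $\varepsilon\to0$ as $N\to\infty$.

Number the agents $0,\dots,N-1$, and let $x^\circ_j=j$.
For $D+1\le i\le N-D-2$, define another initial state, with subscripts taken modulo $N$, by
\begin{equation*}
  x'_{i+j}=i+\sum_\nu\gamma_\nu\frac{\sin(j\vartheta_\nu)}{\sin\vartheta_\nu}.
\end{equation*}
For $j\ne0$, the quotient is a polynomial in $z_\nu$ of degree $|j|-1$ whose value at $1$ is $j$.
Since $y[k]=1$ for $k\le D$, we obtain $x'_{i+j}=x^\circ_{i+j}$ for $|j|\le D+1$.
In the baseline run from $x'$, agent $i$ stays at $i$ and its neighbors are at $i\pm y[k]$.
Thus $J_i^{\all}(x')=Q\|y\|^2$.
The constraint at $x'$ now shows that, in the run from $x^\circ$,
\begin{equation}\label{eq:ramp}
  \sum_{k=0}^{T-1}\phi_i[k]\le\bar J\coloneqq\frac{\rho Q(D+1)}{1-\varepsilon^2}.
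\end{equation}

By the Cauchy--Schwarz inequality, each of these agents stays within $\beta\coloneqq(T\bar J/R)^{1/2}$ of its initial state on $[0,T-1]$.
They form a path with $N'=N-2D-3$ edges, whose ends differ by at least $N'-2\beta$.
For large $N$, their stage costs therefore sum to at least $Q(N'-2\beta)^2/N'$ at each of these times.
Summing \eqref{eq:ramp} over the path gives
\begin{equation*}
  QT(N'-2\beta)^2/N'\le(N'+1)\bar J.
\end{equation*}
Letting $N\to\infty$, we obtain $\tau D/2\le\rho(D+1)$.
Letting $D\to\infty$ then gives $\rho\ge\tau/2$.
\end{proof}

\section{Numerical Example}
\label{sec:numerical}

We illustrate the results for single integrators on $\graph_{1,p}$, where $\lambda_{\max}(L)\le10$.
All values below are evaluated from the preceding formulas.

\subsection{Results}

Let $\kappa=10^{-3}$ and $\rho=1.2$.
Corollary~\ref{cor:global} with $\delta=0.17$ shows that the constraint on the total cost is met with period $17$, that is, with about $5.9\%$ of the possible transmissions, for every $p$.
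Under the agentwise constraint, Theorem~\ref{th:main} gives initial states for which every ring agent uses at least $50\%$ of the first $\lfloor p/10^4\rfloor$ steps.
This remains true if $\rho$ is raised to $5$.
By Theorem~\ref{th:redesign}, no controller with period $17$ attains a fixed agentwise factor below $8.5$ on all cycles.

To see how the amplification arises, let $\kappa=1/6$ and take $p$ large.
The state $x^\circ$ in the proof of Theorem~\ref{th:main} has the values
\begin{equation*}
  \dots,\ -244,\ 31,\ -4,\ 1,\ -4,\ 31,\ -244,\ \dots
\end{equation*}
around agent $o$.
It satisfies $Lx^\circ=12x^\circ$ near $o$ on ring $0$, although $12$ is not an eigenvalue of $L$.
Under the baseline, the state of $o$ begins with $1,-1,1,-1,1,-1,1$.
With period three, it begins with $1,-1,1,7,-7,7,49$.
For many steps, agent $o$ thus behaves as if the network were at its stability limit.

\subsection{Discussion}

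The lower bounds are worst-case statements, and three restrictions should be noted.

First, the initial states in Theorem~\ref{th:main} have a very large dynamic range, so some agents carry a tiny share of the total cost.
An additive allowance changes the problem.
Indeed, Lemmas~2 and~3 of \cite{nishida} give $\|e\|^2=O(\sigma)J^{\all}$ as $\sigma\to0$ on a fixed network.
The deviation from the baseline is the output of a stable linear system driven by $e$, and hence
\begin{equation*}
  \sqrt{J_i}\le\sqrt{J_i^{\all}}+O(\sqrt\sigma)\sqrt{J^{\all}}.
\end{equation*}
Corollary~\ref{cor:rule} shows that $J^{\all}$ in the last term cannot in general be replaced by $J_i^{\all}$.

Second, some restriction on the horizon in Theorem~\ref{th:main} is necessary.
For single integrators on a fixed graph, project $x[0]$ onto each eigenspace of $L$ with nonzero eigenvalue, and collect the differences between agent $i$ and its neighbors in a vector $\eta_i$.
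Under a synchronous schedule, $\phi_i[k]$ is a quadratic form in $\eta_i$.
The form $J_i^{\all}$ is positive definite in $\eta_i$, since distinct geometric sequences are linearly independent.
If the agents switch at an even time $t$ from period two to a period allowed by Corollary~\ref{cor:global}, their remaining cost is $o(1)\|\eta_i\|^2$ as $t\to\infty$.
A sufficiently late switch therefore satisfies \eqref{eq:agentwise} for any given $\rho>1$.

Third, Theorems~\ref{th:main} and~\ref{th:redesign} are proved only for single integrators.
This is enough to exclude a lower guaranteed rate for the class of agents treated in \cite{nishida}, but it does not determine the rate for each particular pair $(A,B)$.

\section{Conclusion}
\label{sec:conclusion}

We asked whether an LQ guarantee relative to all-time communication can be extended from the network to its individual agents.
On explicit networks and initial states, the agentwise constraint removes asynchrony for nondegenerate linear agents.
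For single integrators with the controller and predictor of \cite{nishida}, transmitting at every second step is optimal in the worst case, up to $O(\sqrt\rho)$ transmissions over a horizon proportional to the network size.
With a redesigned controller, period $\tau$ costs exactly the factor $\tau/2$ in the worst case.
The optimal rate for other agent dynamics, and the benefit of combining a redesigned controller with asynchronous transmissions, remain open.

\end{document}
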